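# A Sharp Threshold for Thompson Sampling in Uncountable Classes of General Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the ability to predict a class of general environments guarantees that Thompson sampling can learn to act in it. The class is arbitrary and discounting is geometric. Suppose that one predictor has log-loss redundancy $O(g(T))$ against each environment in the class. If $\sum_T g(T)/T^2<\infty$, then some prior on a countable subclass makes Thompson sampling weakly asymptotically optimal in the whole class. If the series diverges, there is a compact class of two-armed bandits with this redundancy in which Thompson sampling fails for every prior. Forced exploration succeeds whenever $g(T)=o(T)$. However, if the redundancy is merely sublinear in each environment, with no common rate, then every policy can fail.

## 1 Introduction

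A general reinforcement learning agent faces an unknown environment whose responses may depend on the entire past. There are no resets, and nothing is assumed about states or mixing. The basic requirement is *asymptotic optimality*: in every environment of a given class, the agent's value should approach the optimal value [LH11].

Most positive results assume that the class is countable [LH11, LLOH16, CCH19], or make a similar grain-of-truth assumption [KL26]. The truth then has positive prior weight. This already excludes the class of Bernoulli bandits with real-valued means. Leike, Lattimore, Orseau, and Hutter [LLOH16] analyze Thompson sampling in countable classes and pose uncountable classes as an open problem.

For sequence prediction the corresponding problem has a complete answer. Ryabko [Rya10] showed that if any predictor has vanishing expected average KL-divergence for every process in a class, then so does a Bayesian mixture of countably many members. Thus countable priors can predict whatever can be predicted. We ask whether they can also learn to act: *if a class of environments can be predicted, is Thompson sampling asymptotically optimal in it for some prior on the class?*

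We find an exact threshold in terms of the *redundancy*, the predictor's worst-case excess log-loss after $T$ steps. The table shows when weak asymptotic optimality, that is, almost sure convergence in Cesàro average, is achievable.

| Redundancy in each environment | Thompson sampling with some prior | Some policy |
|---|---|---|
| $O(g(T))$ with $\sum g(T)/T^2<\infty$ | always (Theorem 4) | always |
| $O(g(T))$ with $g(T)=o(T)$ and $\sum g(T)/T^2=\infty$ | not always (Theorem 12) | always (Theorem 13) |
| $o(T)$, no common rate assumed | not always | not always (Theorem 14) |

For example, redundancy $T/(\ln T)^{1.01}$ is always sufficient for Thompson sampling and $T/\ln T$ is not. The positive result needs no parameterization, compactness, or measurability of the class. One prior covers all computable environments, all finite partially observable Markov decision processes (POMDPs) with real parameters, and large nonstationary and infinite-memory classes.

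Thompson sampling [Tho33] was adapted to Markov decision processes by Strens [Str00] and to general environments by Ortega and Braun [OB10]. Guarantees for arbitrary priors typically hold on average over the prior, or for almost every environment [RVR16, KÖ20, GH26]. Gopalan and Mannor [GM15] obtain frequentist bounds for parameterized Markov decision processes under conditions on the dynamics and the prior. Other agents are known to handle classes that are compact in a strong uniform metric [LHS13].

It is well known that particular priors can make Thompson sampling perform badly [HT14, LL16, Zha22]. Theorem 12 rules out all priors at once. Bayesian bounds have been converted into frequentist ones by minimax duality [LS19] or by changing the posterior [Zha22, XZ23]. Both approaches change the agent, whereas we keep exact posterior sampling and choose only the prior.

The main technical result is a tail bound (Theorem 6). Under the prior, Thompson sampling incurs a loss linear in $T$ with probability $O((g(2T)+\ln T)/T)$. The usual information-theoretic bound followed by Markov's inequality gives only the square root of this, which does not reach the threshold.

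We borrow several tools: random resampling from [XDVR24], the decoupling argument from [RVR16, Zha22], Hellinger supermartingales from Bayesian consistency theory [Wal04], and Nash's fixed-point map [Nas51]. The lower bounds use small, almost $n$-wise independent sample spaces, as in [NN93].

Notation is collected in Appendix A, and three auxiliary lemmas are proved in Appendix B.

## 2 Preliminaries

At step $t$ the agent takes an action $a_t$ from a finite set $\mathcal A$. It receives a percept $e_t$ from a finite set $\mathcal E$, which determines a reward $r_t\in[0,1]$. We write $h_{1:t}$ for the history of the first $t$ cycles and $h_{<t}:=h_{1:t-1}$.

A *policy* specifies probabilities $\pi(a\mid h)$, and an *environment* specifies probabilities $\nu(e\mid ha)$. We set
$$\pi(h_{1:t}):=\prod_{s\le t}\pi(a_s\mid h_{<s}),\qquad \nu(h_{1:t}):=\prod_{s\le t}\nu(e_s\mid h_{<s}a_s).$$
A history $h$ has probability $\nu^\pi(h):=\nu(h)\pi(h)$. For a continuation $x$ of $h$, the products $\nu(x\mid h)$ and $\pi(x\mid h)$ are defined in the same way. Summing over all continuations of $m$ cycles gives $\sum_{|x|=m}\nu(x\mid h)=|\mathcal A|^m$.

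We fix a discount factor $\gamma\in[0,1)$. The *value* of a policy is
$$V^\pi_\nu(h_{<t}):=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,h_{<t}\Big],$$
and $V^*_\nu:=\sup_\pi V^\pi_\nu$. Let $\pi^*_\nu$ be the deterministic optimal policy that breaks ties in a fixed order. The *value gap* of $\pi$ in the true environment $\mu$ is
$$\Delta_t:=V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t}).$$

**Definition 1 (Optimality and Failure).** A policy $\pi$ is *weakly asymptotically optimal* in a class $\mathcal M$ if $\frac1T\sum_{t\le T}\Delta_t\to0$ holds $\mu^\pi$-almost surely for every $\mu\in\mathcal M$. It *fails* in $\mu$ if $\limsup_T\frac1T\sum_{t\le T}\mathbb E^\pi_\mu[\Delta_t]>0$.

Gaps lie in $[0,1]$. Failure therefore excludes all four notions of asymptotic optimality in [LLOH16]: weak, strong, in mean, and in probability.

**Definition 2 (Predictable Classes).** The *redundancy* of an environment $\lambda$ against $\mu$ is
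$$R_T(\mu):=\max_{|h|=T,\ \mu(h)>0}\ln\frac{\mu(h)}{\lambda(h)}\ \ge 0 .$$
A *rate* is a nondecreasing function $g:\mathbb N\to[1,\infty)$. A class $\mathcal M$ is *$g$-predictable* if there is a $\lambda$ such that each $\mu\in\mathcal M$ has a constant $n$ with $R_T(\mu)\le n\,g(T)$ for all $T\ge1$.

The *predictor* $\lambda$ need not belong to $\mathcal M$. A countable class is $1$-predictable, with any mixture of full support as predictor. For every rate, $\sum_Tg(T)/T^2$ converges if and only if $\sum_kg(2^k)/2^k$ does.

Environments carry the topology of pointwise convergence, and a *prior* is a Borel probability measure $w$ on them. The mixture and the posterior are
$$\xi(h):=\int\nu(h)\,w(d\nu),\qquad w(d\nu\mid h):=\frac{\nu(h)\,w(d\nu)}{\xi(h)}.$$
If $\xi(h)=0$ we let the posterior be the prior. If $\xi(h)>0$, then $V^\pi_\xi(h)=\int V^\pi_\nu(h)\,w(d\nu\mid h)$.

We compare environments by the $m$-step *Hellinger distance*
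$$H^\pi_m(\nu,\nu'\mid h)^2:=\sum_{|x|=m}\pi(x\mid h)\Big(\sqrt{\nu(x\mid h)}-\sqrt{\nu'(x\mid h)}\Big)^2 .$$
Rewards after the next $m$ steps contribute at most $\gamma^m$ to a value, and total variation distance is at most Hellinger distance. Hence
$$\big|V^\pi_\nu(h)-V^\pi_{\nu'}(h)\big|\le\gamma^m+\sum_{|x|=m}\pi(x\mid h)\big(\nu'(x\mid h)-\nu(x\mid h)\big)_+\le\gamma^m+H^\pi_m(\nu,\nu'\mid h).\tag{1}$$

**Lemma 3 (Hellinger Supermartingale).** For all environments $\mu,\nu$, all policies $\pi$, and all $T\ge m$,
$$\mathbb E^\pi_\mu\Bigg[\sqrt{\frac{\nu(h_{1:2T})}{\mu(h_{1:2T})}}\;\exp\Big(\frac1{2m}\sum_{t\le T}H^\pi_m(\mu,\nu\mid h_{<t})^2\Big)\Bigg]\le1 .$$

*Proof.* See Appendix B. ∎

## 3 Thompson Sampling Succeeds Below the Threshold

We use the resampling rule of Xu, Dong, and Van Roy [XDVR24], which keeps each sample for $1/(1-\gamma)$ steps on average. For $\gamma=0$ it is the classical algorithm.

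> **Algorithm 1: Thompson sampling policy $\pi_w$.** At each step $t$:
>
> 1. If $t=1$, and otherwise with probability $1-\gamma$, draw $\nu_t\sim w(\cdot\mid h_{<t})$. If there is no draw, set $\nu_t:=\nu_{t-1}$.
> 2. Take the action $\pi^*_{\nu_t}(h_{<t})$.

The coins in line 1 are independent of everything else. We regard $\pi_w$ as a policy by averaging over its internal randomness.

**Theorem 4 (Countable Priors Suffice).** Let $\mathcal M$ be a nonempty $g$-predictable class with
$$\sum_{T\ge1}\frac{g(T)}{T^2}<\infty.\tag{2}$$
Then there is a prior $w$ on a countable subset of $\mathcal M$ such that $\pi_w$ is weakly asymptotically optimal in $\mathcal M$.

We first prove a tail bound that holds on average over any prior. We then choose a prior under which no environment does much worse than the average.

### 3.1 A Tail Bound

Let $\bar\pi_h$ be the policy that draws one environment from $w(\cdot\mid h)$ and follows its optimal policy forever:
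$$\bar\pi_h(x\mid h):=\int\pi^*_\nu(x\mid h)\,w(d\nu\mid h).$$
After any history, Algorithm 1 draws a new sample and keeps it for $m$ steps with probability at least $\kappa_m:=(1-\gamma)\gamma^{m-1}$. So whenever $\pi_w(h)>0$,
$$\pi_w(x\mid h)\ge\kappa_m\,\bar\pi_h(x\mid h)\qquad\text{for all }|x|=m.\tag{3}$$
If $\gamma=0$ we use only $m=1$, with $\kappa_1=1$.

Define the *sample gap*
$$G^w_\mu(h):=V^*_\mu(h)-V^{\bar\pi_h}_\mu(h).$$

**Lemma 5 (Sample Gap and Value Gap).** For every prior $w$ and every environment $\mu$,
$$\frac1T\sum_{t\le T}\big(\Delta_t-G^w_\mu(h_{<t})\big)\to0\qquad\mu^{\pi_w}\text{-almost surely.}$$

*Proof.* See Appendix B. ∎

Let $P$ be the joint law of an environment $\theta\sim w$ and the history generated by $\pi_w$ in $\theta$.

**Theorem 6 (Tail Bound).** For each $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$, depending only on $\varepsilon$, $\gamma$, and $|\mathcal A|$, with the following property. For every prior $w$, every predictor $\lambda$, all $T\ge2$, and all $b\ge0$,
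$$P\Big[\sum_{t\le T}G^w_\theta(h_{<t})\ge\varepsilon T\ \text{ and }\ R_{2T}(\theta)\le b\Big]\le C(\varepsilon)\,\frac{b+\mathbb E_P[R_{2T}(\theta)]+\ln T}{T}.$$

The idea is to condition on the bad event. If it has probability $q$, then the environments responsible for it typically hold a share of at least about $q$ of the posterior. Their policies are therefore tried about $qT$ times. Each trial in which they are misjudged yields information, and only about $b$ units of information exist. The next lemma quantifies one trial.

Write
$$K:=\frac{|\mathcal A|^m}{\kappa_m},\qquad H_\nu(h):=H^{\pi_w}_m(\nu,\xi\mid h),\qquad D_\nu(h):=V^*_\nu(h)-V^{\pi^*_\nu}_\xi(h).$$

**Lemma 7 (Decoupling for Part of the Posterior).** Let $\xi^{\pi_w}(h)>0$ and $p>0$. If $u$ is a probability measure with $p\,u\le w(\cdot\mid h)$, then
$$\int D_\nu(h)\,u(d\nu)\le\gamma^m+2\sqrt{\frac Kp\int H_\nu(h)^2\,u(d\nu)} .$$

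*Proof.* We omit the conditioning on $h$. Let $\beta(x):=\int\pi^*_\nu(x)\,u(d\nu)$. By (3), $\pi_w(x)\ge\kappa_mp\,\beta(x)$. All sums below range over $|x|=m$ with $\beta(x)>0$.

We use (1), the inequality $(\xi-\nu)_+\le2\sqrt\xi\,|\sqrt\xi-\sqrt\nu|$, and Cauchy–Schwarz:
$$
\begin{aligned}
\int D_\nu\,du-\gamma^m
&\le2\int\sum_x\pi^*_\nu(x)\sqrt{\xi(x)}\,\big|\sqrt{\xi(x)}-\sqrt{\nu(x)}\big|\,du\\
&\le2\Big(\int\sum_x\frac{\pi^*_\nu(x)\xi(x)}{\beta(x)}\,du\Big)^{1/2}\Big(\int\sum_x\beta(x)\big(\sqrt{\xi(x)}-\sqrt{\nu(x)}\big)^2du\Big)^{1/2}.
\end{aligned}
$$
The first integral is at most $\sum_x\xi(x)\le|\mathcal A|^m$. The second is at most $\int H_\nu^2\,du/(\kappa_mp)$. ∎

*Proof of Theorem 6.* Let $m\ge1$ be minimal with $3\gamma^m\le\varepsilon/2$, and set $C(\varepsilon):=300\,mK/\varepsilon^2$. Let $F$ be the event in the theorem and $q:=P[F]$. The claim is trivial if $T<m$, if $q<1/T$, or if $\mathbb E_P[R_{2T}(\theta)]=\infty$, so we exclude these cases. Define
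$$Q:=P[\,\cdot\mid F],\qquad S:=\sum_{t\le T}H_\theta(h_{<t})^2,\qquad B:=b+\mathbb E_P[R_{2T}(\theta)]+3\ln T.$$

*Step 1: there is little information, even on $F$.* Evaluate all likelihoods at $h_{1:2T}$, and put
$$Z:=\sqrt{\xi/\theta}\;e^{S/(2m)},\qquad Y:=\lambda/\xi.$$
Lemma 3 gives $\mathbb E_P[Z]\le1$. Also $\mathbb E_P[Y]\le1$, because the history has law $\xi^{\pi_w}$ under $P$. Pointwise,
$$S/m=2\ln Z+\ln Y+\ln(\theta/\lambda)\le2\ln Z+\ln Y+R_{2T}(\theta).$$
By Jensen's inequality, $\ln Z$ and $\ln Y$ have $P$-expectation at most $0$ and $Q$-expectation at most $\ln(1/q)\le\ln T$. Since $R_{2T}(\theta)\le b$ on $F$, we get
$$\mathbb E_P[S]\le mB\qquad\text{and}\qquad\mathbb E_Q[S]\le mB.\tag{4}$$

*Step 2: splitting the gap.* At any history $h$ with $\xi^{\pi_w}(h)>0$,
$$G^w_\theta=D_\theta+\big(V^{\pi^*_\theta}_\xi-V^{\bar\pi_h}_\xi\big)+\big(V^{\bar\pi_h}_\xi-V^{\bar\pi_h}_\theta\big).$$
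We have $V^{\pi^*_\theta}_\xi\le\int V^*_\nu\,w(d\nu\mid h)$ and $V^{\bar\pi_h}_\xi=\int V^{\pi^*_\nu}_\xi\,w(d\nu\mid h)$. So the middle term is at most $\int D_\nu\,w(d\nu\mid h)$, to which Lemma 7 applies with $p=1$. By (1) and (3), the last term is at most $\gamma^m+H_\theta/\sqrt{\kappa_m}$. With $J(h):=\int H_\nu(h)^2\,w(d\nu\mid h)$ we obtain
$$G^w_\theta\le D_\theta+2\gamma^m+2\sqrt{KJ}+\sqrt K\,H_\theta.\tag{5}$$
Under $P$, the conditional law of $\theta$ given $h_{<t}$ is the posterior. Therefore
$$\sum_{t\le T}\mathbb E_Q[J(h_{<t})]\le\frac1q\sum_{t\le T}\mathbb E_P[J(h_{<t})]=\frac{\mathbb E_P[S]}q.\tag{6}$$

*Step 3: the bad event gets its share of trials.* Let $f_t:=P[F\mid h_{<t}]$, and let $u_t$ be the conditional law of $\theta$ given $h_{<t}$ under $Q$. For every Borel set $A$ of environments,
$$f_t\,u_t(A)=P[F,\ \theta\in A\mid h_{<t}]\le w(A\mid h_{<t}).$$
Moreover $Q(h_{<t})=P(h_{<t})f_t/q$, so $\mathbb E_Q[1/f_t]\le1/q$. Lemma 7 with $u=u_t$ and $p=f_t$, followed by Cauchy–Schwarz, gives
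$$
\sum_{t\le T}\mathbb E_Q[D_\theta(h_{<t})]
\le\gamma^mT+2\sqrt{K\sum_{t\le T}\mathbb E_Q[1/f_t]}\;\sqrt{\mathbb E_Q[S]}
\le\gamma^mT+2\sqrt{\frac{KT\,\mathbb E_Q[S]}q}.\tag{7}
$$

*Step 4: conclusion.* Sum (5) over $t$ and take $Q$-expectations. Apply Cauchy–Schwarz to the last two terms, and use (4), (6), and (7). This yields
$$\varepsilon T\le\sum_{t\le T}\mathbb E_Q[G^w_\theta(h_{<t})]\le3\gamma^mT+5\sqrt{\frac{KTmB}q}.$$
Since $3\gamma^m\le\varepsilon/2$, it follows that $q\le100\,mKB/(\varepsilon^2T)$. ∎

### 3.2 Choosing the Prior

*Proof of Theorem 4.* For $n\ge1$ let
$$\mathcal M_n:=\{\mu\in\mathcal M: R_T(\mu)\le n\,g(T)\text{ for all }T\}.$$
These sets increase to $\mathcal M$. After multiplying $g$ by a constant, we may assume that $\mathcal M_1$ is nonempty.

*Step 1: a summable sequence of losses.* By (2), the numbers $c_k:=(g(2^{k+1})+k)/2^k$ are summable. Choose $\varepsilon_k\to0$ so slowly that $\sum_kC(\varepsilon_k)c_k<\infty$. Partition the sufficiently large integers into finite intervals $I_1,I_2,\dots$ with
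$$\sum_{k\in I_i}C(\varepsilon_k)c_k\le4^{-i}.$$
Let $\phi_k$ be $0$ on $[0,\varepsilon_k]$, $1$ on $[2\varepsilon_k,\infty)$, and linear in between. Define
$$\Phi_i(w,\mu):=\sum_{k\in I_i}\mathbb E^{\pi_w}_\mu\Big[\phi_k\Big(2^{-k}\sum_{t\le2^k}G^w_\mu(h_{<t})\Big)\Big].$$
It suffices to find a $w$ with $\sum_i\Phi_i(w,\mu)<\infty$ for every $\mu\in\mathcal M$. By the Borel–Cantelli lemma, the average sample gap up to time $2^k$ is then almost surely below $2\varepsilon_k$ for all large $k$. Sample gaps are nonnegative, so their average tends to zero along all $T$. Lemma 5 transfers this to the value gaps.

*Step 2: finite nets.* For each $i$ there are $\ell_i\ge i$ and $\delta_i>0$ with the following property. If the conditional probabilities of $\mu$ and $\nu$ differ by at most $\delta_i$ after all histories shorter than $\ell_i$, then
$$|\Phi_i(w,\mu)-\Phi_i(w,\nu)|\le2^{-i}\quad\text{for every prior }w.\tag{8}$$
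Indeed, $\Phi_i$ involves only histories of bounded length. Their laws under $\mu$ and $\nu$ are close, uniformly over policies. By (1), so are the values of all policies at these histories. Finally, each $\phi_k$ is Lipschitz.

The conditional probabilities in question form a bounded vector of finite dimension. Hence there is a finite set $\mathcal N_{n,i}\subseteq\mathcal M_n$ such that each $\mu\in\mathcal M_n$ has a $\nu\in\mathcal N_{n,i}$ whose vector is $\delta_i$-close to that of $\mu$ and has the same zeros.

*Step 3: a family of priors.* Let $\Sigma$ be the set of families $\sigma=(\sigma_{n,i})_{n,i\ge1}$, where $\sigma_{n,i}$ is a distribution on $\mathcal N_{n,i}$. This set is convex, and it is compact in the product topology. Put
$$w_\sigma:=\sum_{n,i\ge1}2^{-n-i}\;\frac{\sigma_{n,i}+\operatorname{Unif}(\mathcal N_{n,i})}2.$$
By the condition on zeros, every history that is possible in some $\mu\in\mathcal M$ is possible under the mixture of $w_\sigma$.

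Under $w_\sigma$ the mean of $R_{2T}$ is at most $\sum_n2^{-n}n\,g(2T)=2g(2T)$. Apply Theorem 6 with $T=2^k$, $\varepsilon=\varepsilon_k$, and $b=n\,g(2T)$, and sum over $k\in I_i$:
$$\sum_{\nu\in\mathcal N_{n,i}}w_\sigma(\nu)\,\Phi_i(w_\sigma,\nu)\le(n+2)\,4^{-i}.$$
Since $w_\sigma\ge2^{-n-i-1}\sigma_{n,i}$, every $\sigma\in\Sigma$ satisfies
$$\bar\Phi_{n,i}(\sigma):=\sum_\nu\sigma_{n,i}(\nu)\,\Phi_i(w_\sigma,\nu)\le2^{n+1}(n+2)\,2^{-i}.\tag{9}$$

*Step 4: a fixed point.* For $\nu\in\mathcal N_{n,i}$, the map $\sigma\mapsto\Phi_i(w_\sigma,\nu)$ is continuous. To see this, note that $w_\sigma$ is continuous in total variation and that $w_\sigma(\nu)$ is bounded away from zero. So the posterior at each $\nu$-possible history is continuous in total variation. The sample gap is the posterior mean of a bounded function. The probability $\pi_{w_\sigma}(h)$ is a polynomial in the posterior probabilities of finitely many fixed sets at prefixes of $h$.

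Define a continuous map $\sigma\mapsto\sigma'$ from $\Sigma$ to itself by
$$d_{n,i}(\nu):=\big(\Phi_i(w_\sigma,\nu)-\bar\Phi_{n,i}(\sigma)\big)_+,\qquad\sigma'_{n,i}(\nu):=\frac{\sigma_{n,i}(\nu)+d_{n,i}(\nu)}{1+\sum_{\nu'}d_{n,i}(\nu')}.$$
By the Schauder–Tychonoff theorem, every continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Let $\sigma$ be one, and set $w:=w_\sigma$. Then
$$\sigma_{n,i}(\nu)\sum_{\nu'}d_{n,i}(\nu')=d_{n,i}(\nu)\qquad\text{for all }\nu\in\mathcal N_{n,i}.$$
Some $\nu$ in the support of $\sigma_{n,i}$ has loss at most the average, and so has $d_{n,i}(\nu)=0$. Hence $d_{n,i}$ vanishes identically. This means that $\Phi_i(w,\nu)\le\bar\Phi_{n,i}(\sigma)$ for every $\nu\in\mathcal N_{n,i}$.

By (8) and (9), every $\mu\in\mathcal M_n$ now satisfies
$$\Phi_i(w,\mu)\le\big(2^{n+1}(n+2)+1\big)\,2^{-i},$$
which is summable in $i$. ∎

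### 3.3 Implications

The hypothesis of Theorem 4 is preserved by countable unions. Suppose the classes have predictors $\lambda_j$ and rates $g_j$ with $s_j:=\sum_Tg_j(T)/T^2<\infty$. Then their union has predictor $\sum_j2^{-j}\lambda_j$ and rate $1+\sum_j2^{-j}g_j/s_j$, and this rate satisfies (2).

**Corollary 8 (One Prior for Many Classes).** Fix a nonincreasing summable sequence $(v_j)_{j\ge0}$. A single countably supported prior makes Thompson sampling weakly asymptotically optimal in all of the following environments.

1. All computable environments.
2. All finite POMDPs with real parameters.
3. All finite POMDPs whose kernels change arbitrarily at predetermined times, at most $T^\alpha$ times in the first $T$ steps for some $\alpha<1$.
4. All environments with $|\nu(e\mid ha)-\nu(e\mid h'a)|\le v_j$ whenever $h$ and $h'$ end in the same $j$ cycles.

*Proof.* The first class is countable. For the others we use finite covers. Suppose that for each $T$ there are at most $e^{b(T)}$ environments such that every member $\mu$ satisfies $\mu(h)\le e^{b(T)}\nu(h)$ for one of them and all $|h|=T$. Mixing the covers with weights $1/(T(T+1))$ gives redundancy $O(b(T)+\ln(T+1))$.

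Covers come from rounding. Given a distribution on $s$ points, round its probabilities up to multiples of $1/T$ and normalize. There are at most $(T+1)^s$ outcomes, and no probability shrinks by a factor of more than $1+s/T$.

For a fixed number of states, rounding the initial distribution and the kernels shrinks the probability of each hidden path by at most a constant factor. This gives $b(T)=O(\ln(T+1))$ for the second class. Listing the change times and all the kernels gives $b(T)=O(T^\alpha\ln(T+1))$ for the third. We then take the union over numbers of states and rational $\alpha$.

For the fourth class, let $j:=\lfloor c\ln T\rfloor$, with $c>0$ so small that there are $O(\sqrt T)$ histories of length at most $j$. For each context of $j$ cycles, take the percept probabilities at one history ending in that context, add $v_j$ to each, normalize, and round. Shorter histories are their own contexts. This gives
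$$b(T)=O\big(\sqrt T\ln(T+1)+Tv_{\lfloor c\ln T\rfloor}\big).$$
The last term is at most the nondecreasing function $\sum_{s\le T}v_{\lfloor c\ln s\rfloor}$, which satisfies (2) because $\sum_jv_j<\infty$. ∎

For the fourth class, condition (2) thus becomes the classical condition of summable variations.

Following [LLOH16], call $\mu$ *recoverable* if
$$\sup_\pi\big|\mathbb E^{\pi^*_\mu}_\mu[V^*_\mu(h_{<t})]-\mathbb E^\pi_\mu[V^*_\mu(h_{<t})]\big|\to0.$$

**Corollary 9 (Sublinear Regret).** For the prior of Theorem 4 and every recoverable $\mu\in\mathcal M$,
$$\sup_\pi\mathbb E^\pi_\mu\Big[\sum_{t\le T}r_t\Big]-\mathbb E^{\pi_w}_\mu\Big[\sum_{t\le T}r_t\Big]=o(T).$$

*Proof.* Summing the geometric weights shows that $\sum_{t\le T}\mathbb E^\pi_\mu[V^\pi_\mu(h_{<t})]$ and $\sum_{t\le T}\mathbb E^\pi_\mu[r_t]$ differ by at most $1/(1-\gamma)$, for every $\pi$. By recoverability, uniformly in $\pi$,
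$$\mathbb E^\pi_\mu[V^\pi_\mu(h_{<t})]\le\mathbb E^\pi_\mu[V^*_\mu(h_{<t})]\le\mathbb E^{\pi_w}_\mu[V^{\pi_w}_\mu(h_{<t})+\Delta_t]+o(1).$$
Sum over $t$, and use Theorem 4 with bounded convergence. ∎

## 4 Beyond the Threshold

### 4.1 Setup

All our counterexamples are nonstationary two-armed bandits. A *source* is a law for a sequence of bits $y_1,y_2,\dots$, drawn before the interaction. The *safe* action gives reward $2/3$, and the *risky* action at step $t$ gives reward $y_t$. The agent observes only its reward. We identify a source with the environment that it defines.

Actions affect the future only through what they reveal. Seeing $y_t$ cannot lower the expected optimal continuation value. It leaves this value unchanged if $y_t$ is independent of all other bits. Also, $\Delta_t$ is at least the expected loss from the current action when all later actions are optimal. This gives two facts.

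- **(B1)** If $\mu(y_t=1\mid h_{<t})\ge\frac34$, then $\Delta_t\ge\frac{1-\gamma}{12}\,\pi(\text{safe}\mid h_{<t})$.
- **(B2)** If $y_t$ is independent of all other bits and $\mu(y_t=1)\le\frac12$, then safe is the only optimal action, and $\Delta_t\ge\frac{1-\gamma}6\,\pi(\text{risky}\mid h_{<t})$.

Divide time into blocks $B_k:=\{2^k,\dots,2^{k+1}-1\}$. The first example explains why we study Cesàro averages and sublinear rates.

**Example 10 (Free Bits).** For a set of times $U$, consider all deterministic sources with $y_t=0$ outside $U$. The predictor with fair bits on $U$ has redundancy at most $|U\cap[1,T]|$. Given a policy, choose the bits on $U$ in order, setting $y_t=1$ exactly when safe has probability at least $1/2$ at step $t$. By (B1) and (B2), $\mathbb E[\Delta_t]\ge(1-\gamma)/24$ for all $t\in U$.

For any unbounded rate $g$, a sufficiently sparse infinite $U$ therefore gives a $g$-predictable class in which no policy is asymptotically optimal in mean.

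If $g(T)\ne o(T)$, then $g(2^k)\ge c\,2^k$ for some $c>0$ and infinitely many $k$. Let $U$ be the union of these blocks. The redundancy is at most $2g(T)/c$, and every policy fails in some member of the class. ∎

A source is *fair on $B_k$* if its bits there are uniform and independent of all other bits. For such a source $\nu$ and a string $x\in\{0,1\}^{B_k}$, let $\nu_x$ be the source in which these bits are replaced by $x$. The next lemma says that about $n$ bits of description suffice to hide from $n$ trials.

**Lemma 11 (Hiding a Good Arm).** For all integers $k,n$ with $1\le n\le2^k/4$ there is a set $X_{k,n}\subseteq\{0,1\}^{B_k}$ of at most $2^{n+k+5}$ strings with the following property.

Let $\nu$ be fair on $B_k$. Let $\pi$ be a policy whose expected number of risky actions in $B_k$ under $\nu$ is at most $n/2$. Then there is an $x\in X_{k,n}$ such that, with $\nu_x^\pi$-probability at least $1/8$, the policy plays safe on at least $2^k/8$ steps $t\in B_k$ with $x_t=1$.

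*Proof.* See Appendix B. ∎

### 4.2 Every Prior Can Fail

The next theorem holds for any *resampling schedule*, meaning any deterministic or random set of resampling times that contains $1$ and is chosen independently of everything else. This includes Algorithm 1, resampling at every step [OB10], and resampling at the effective horizon [LLOH16].

**Theorem 12 (The Threshold is Sharp).** Let $g$ be a rate with $\sum_Tg(T)/T^2=\infty$. There is a compact class $\mathcal M$ of two-armed bandits such that:

1. one predictor has $R_T(\mu)\le2g(T)$ for all $\mu\in\mathcal M$ and all $T$;
2. for every prior on $\mathcal M$, countably supported or not, and every resampling schedule, Thompson sampling fails in some $\mu\in\mathcal M$.

To find a string hidden in $B_k$, Thompson sampling must give it posterior weight of order $n/2^k$. We make many blocks compete for this weight. When the series diverges, there is not enough weight for all of them.

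*Proof.* *The class.* Replace $g(T)$ by $\min\{g(T),T\}$; the series still diverges. For $k\ge1$ let
$$n_k:=\Big\lfloor\frac{g(2^k)-g(2^{k-1})}4\Big\rfloor\le\frac{2^k}4.$$
Summation by parts gives $\sum_kn_k/2^k=\infty$. Call $k$ *usable* if $n_k\ge k$. The other indices contribute only a finite amount to this sum. So we can partition the usable indices into consecutive finite groups $W_1,W_2,\dots$ with
$$\sum_{k\in W_i}n_k/2^k\ge6.\tag{10}$$

An environment is specified by a sequence of pairs $(k_i,x_i)$ with $k_i\in W_i$ and $x_i\in X_{k_i,n_{k_i}}$. Its source tosses an independent hidden fair coin for each $i$. On heads, the bits in $B_{k_i}$ are set to $x_i$. All bits not set in this way are independent and fair. The class $\mathcal M$ of these environments is a continuous image of a product of finite sets, so it is compact.

*The predictor.* Let $\lambda$ treat blocks independently. On a usable block it is fair with probability $1/2$, and otherwise uniform on $X_{k,n_k}$. On other blocks it is fair.

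Given its hidden coins, each $\mu\in\mathcal M$ is a product over blocks. On a usable block its factor is at most that of $\lambda$ multiplied by
$$2|X_{k,n_k}|\le2^{n_k+k+6}\le2^{8n_k}\le e^{2(g(2^k)-g(2^{k-1}))}.$$
A history of length $T$ meets only blocks with $2^k\le T$. Multiplying the bounds and averaging over the coins gives $R_T(\mu)\le2g(T)$.

*The bad environment.* Fix a prior $w$ and a schedule, and let $\pi$ be the resulting policy. We choose the pairs of $\mu$ one at a time. Suppose the first $i-1$ pairs have been chosen. Let $\nu$ be the source that follows these pairs and is fair on all other blocks. Expectations in the rest of this step refer to running $\pi$ in $\nu$.

Let the *window* be the time interval from the first block of $W_i$ to its last block. Let $h$ be the history before the window. For $k\in W_i$, let $A_k$ be the set of environments in $\mathcal M$ whose $i$-th pair uses block $k$.

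Consider a continuation $z$ of $h$ within the window. The $i$-th coin shows tails with probability $1/2$, independently of $h$. So every $\nu'\in\mathcal M$ has $\nu'(z\mid h)\ge\nu(z\mid h)/2$, and hence $\xi(z\mid h)\ge\nu(z\mid h)/2$. By Bayes' rule,
$$\nu(z\mid h)\,w(A_k\mid hz)\le2\int_{A_k}\nu'(z\mid h)\,w(d\nu'\mid h).$$
Condition on the schedule, multiply by the agent's probability for the actions in $z$, and sum over all $z$ of a given length. For each time $s$ in the window this gives
$$\mathbb E\big[w(A_k\mid h_{<s})\,\big|\,h,\text{ schedule}\big]\le2\,w(A_k\mid h).$$

The sample in use at a given step of the window was either drawn during the window or is the last one drawn before it. The probability that it lies in $A_k$ is therefore at most
$$p_k:=2\,\mathbb E[w(A_k\mid h)]+\Pr[\text{the last sample before the window lies in }A_k].$$
We have $\sum_{k\in W_i}p_k=3$. By (10), some $k\in W_i$ has $p_k\le n_k/2^{k+1}$.

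Environments outside $A_k$ are fair on $B_k$, so by (B2) their optimal policies play safe there. The expected number of risky actions in $B_k$ is thus at most $2^kp_k\le n_k/2$. Let $x$ be the string given by Lemma 11, and set $(k_i,x_i):=(k,x)$.

*The loss.* Let $\mu$ be the environment with all these pairs. Fix $i$ and write $(k,x)=(k_i,x_i)$. Given that the $i$-th coin shows heads, the history up to the end of $B_k$ has law $\nu_x^\pi$.

In that case every observed bit in $B_k$ agrees with $x$. So the conditional $\mu$-probability of heads, given the history, stays at least $1/2$. Consequently $\mu(y_t=1\mid h_{<t})\ge3/4$ whenever $x_t=1$. By (B1) and Lemma 11,
$$\sum_{t\in B_k}\mathbb E^\pi_\mu[\Delta_t]\ge\frac{1-\gamma}{12}\cdot\frac12\cdot\frac18\cdot\frac{2^k}8.$$
This holds for infinitely many $k$, so $\pi$ fails in $\mu$. ∎

### 4.3 Forced Exploration

For sublinear $g$, the class of Theorem 12 can be learned by another agent. Slowly vanishing random exploration is enough.

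**Theorem 13 (A Common Sublinear Rate Suffices).** Every $g$-predictable class admits a weakly asymptotically optimal policy if and only if $g(T)=o(T)$.

*Proof.* Necessity is Example 10. For sufficiency, define
$$\delta_T:=\sup_{s\ge T}\frac{g(s)+\ln s}{s},\qquad\eta_T:=\frac1{\ln(e+1/\delta_T)}.$$
Then $\eta_T$ decreases to zero, and $\eta_T^{-m}\delta_T\to0$ for every $m$. At step $t$, let $\pi$ take a uniformly random action with probability $\eta_t$ and otherwise follow $\pi^*_\lambda$. The chance of a random action during steps $t,\dots,t+j$ is at most $(j+1)\eta_t$. Hence $V^*_\lambda(h_{<t})-V^\pi_\lambda(h_{<t})\le\eta_t/(1-\gamma)$.

Fix $\mu\in\mathcal M$ and $m$, and write $H_t:=H^\pi_m(\mu,\lambda\mid h_{<t})$. Apply Lemma 3 with $\nu=\lambda$. By Markov's inequality and the Borel–Cantelli lemma, the random variable there is almost surely at most $T^2$ for all large $T$. For such $T$,
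$$\sum_{t\le T}H_t^2\le m\big(R_{2T}(\mu)+4\ln T\big)=O(T\delta_{2T}).$$

For $t,m\le T$, every continuation $x$ of length $m$ has $\pi(x\mid h_{<t})\ge(\eta_{2T}/|\mathcal A|)^m$. By (1), the values of any policy in $\mu$ and $\lambda$ then differ by at most $\gamma^m+(|\mathcal A|/\eta_{2T})^{m/2}H_t$. Hence
$$\Delta_t\le\frac{\eta_t}{1-\gamma}+2\gamma^m+2\Big(\frac{|\mathcal A|}{\eta_{2T}}\Big)^{m/2}H_t.$$
By Cauchy–Schwarz, the average of the last term over $t\le T$ is $O\big((\eta_{2T}^{-m}\delta_{2T})^{1/2}\big)$, which tends to zero. So $\limsup_T\frac1T\sum_{t\le T}\Delta_t\le2\gamma^m$ almost surely, for every $m$. ∎

### 4.4 Prediction Does Not Imply Control

Ryabko's theorem needs no common rate. The next theorem shows that Theorem 13 does.

**Theorem 14 (A Predictable Class That Cannot Be Learned).** There is a class $\mathcal M$ of two-armed bandits such that:

1. one predictor has $R_T(\mu)=o(T)$ for every $\mu\in\mathcal M$;
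2. for every prior $w$ on $\mathcal M$, Thompson sampling has $\int\sum_{t\le T}\mathbb E^{\pi_w}_\mu[\Delta_t]\,w(d\mu)=o(T)$;
3. every policy fails in some $\mu\in\mathcal M$.

*Proof.* An environment is specified by integers $0\le n_k\le2^k/4$ with $n_k/2^k\to0$, together with a string from $X_{k,n_k}$ whenever $n_k>0$. Its source is fair on $B_k$ if $n_k=0$ and equals the string otherwise.

(1) Independently for each block, let $\lambda$ choose $n$ uniformly from $\{0,\dots,\lfloor2^k/4\rfloor\}$. It is fair on the block if $n=0$, and otherwise uniform on $X_{k,n}$. Then
$$R_T(\mu)\le\sum_{k:\,2^k\le T}(n_k+2k+5)=o(T).$$

(2) The same bound shows that $R_T(\mu)/T$ is uniformly bounded, so $\mathbb E_P[R_{2T}(\theta)]=o(T)$. Choose $b_T=o(T)$ with $P[R_{2T}(\theta)>b_T]\to0$. By Theorem 6, the average sample gap tends to zero in $P$-probability. Lemma 5 and bounded convergence give the claim.

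(3) Suppose that $\pi$ fails nowhere in $\mathcal M$. Start from the source that is fair everywhere, and insert strings in later and later blocks.

At stage $i$ the current source $\nu$ contains finitely many strings, so it belongs to $\mathcal M$. Since $\pi$ does not fail in $\nu$, (B2) shows that its expected number of risky actions in $B_k$ is $o(2^k)$. Choose a block $k$ after all those used so far, so late that $n_k:=\lfloor2^k/(4i)\rfloor$ is positive and at least twice this expected number. Insert the string given by Lemma 11.

The limiting source $\mu$ has $n_k/2^k\to0$, so it belongs to $\mathcal M$. Later insertions do not change the law of earlier histories. By (B1) and Lemma 11, every chosen block satisfies
$$\sum_{t\in B_k}\mathbb E^\pi_\mu[\Delta_t]\ge\frac{1-\gamma}{12}\cdot\frac18\cdot\frac{2^k}8.$$
Thus $\pi$ fails in $\mu$, a contradiction. ∎

## 5 Discussion

Theorems 4 and 12 together show that every $g$-predictable class has a prior making Thompson sampling weakly asymptotically optimal if and only if $\sum_Tg(T)/T^2<\infty$. Under this condition the true environment needs no prior weight at all.

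The threshold reflects how Thompson sampling pays for exploration. Ruling out a hypothesis at time $2^k$ may take a fraction $g(2^k)/2^k$ of the steps. Forced exploration can spend this fraction at every scale, so it only has to tend to zero. Thompson sampling explores in proportion to belief. If the hypotheses at different scales exclude each other, their probabilities add up, and the fractions have to be summable.

Theorem 14 shows a limit that applies to all agents. An agent must commit to some rate at which its exploration vanishes, and a predictable environment can hide behind a slightly slower rate. The same example shows that learnability under every prior does not imply learnability in every environment, even without traps.

The results have limitations. The prior of Theorem 4 comes from a fixed-point theorem and depends on $\gamma$, and we do not claim that it is computable. The positive results assume geometric discounting, and $C(\varepsilon)$ is exponential in the effective horizon. Theorem 4 also uses the random schedule of Algorithm 1. Finally, the threshold is exact for rates rather than for individual classes: a class can be hard to predict in ways that do not affect rewards. It remains open to characterize the individual classes that admit a good prior, and to find the threshold for growing horizons.

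## A List of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal A,\ \mathcal E$ | finite sets of actions and percepts |
| $h_{<t}$ | history before step $t$ |
| $\gamma$ | discount factor |
| $\mu,\ \nu,\ \theta$ | environments; $\mu$ is the true one and $\theta$ is drawn from the prior |
| $w,\ \xi$ | prior and its mixture |
| $\lambda,\ R_T,\ g$ | predictor, redundancy, and rate |
| $\pi_w$ | Thompson sampling with prior $w$ |
| $\bar\pi_h$ | policy that follows one posterior sample drawn at $h$ |
| $\Delta_t,\ G^w_\mu$ | value gap and sample gap |
| $H^\pi_m$ | $m$-step Hellinger distance |
| $\kappa_m$ | $(1-\gamma)\gamma^{m-1}$ |
| $B_k,\ X_{k,n}$ | $k$-th block of time steps and the strings of Lemma 11 |
| $(z)_+$ | $\max\{z,0\}$ |

## B Omitted Proofs

*Proof of Lemma 3.* Let $L_t:=\sqrt{\nu(h_{<t})/\mu(h_{<t})}$ and $H_t:=H^\pi_m(\mu,\nu\mid h_{<t})$. Then
$$\mathbb E^\pi_\mu[L_{t+m}\mid h_{<t}]=L_t\sum_{|x|=m}\pi(x\mid h_{<t})\sqrt{\mu(x\mid h_{<t})\,\nu(x\mid h_{<t})}=L_t\big(1-\tfrac12H_t^2\big)\le L_te^{-H_t^2/2}.$$
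The case $m=1$ shows that $L_t$ is a supermartingale with $L_1=1$.

For $1\le j\le m$, let $S_j$ be the sum of $H_t^2$ over $t\le T$ with $t\equiv j\pmod m$. Apply the displayed inequality along this residue class, and the supermartingale property before and after it. This gives $\mathbb E^\pi_\mu[L_{2T+1}e^{S_j/2}]\le1$. The claim follows because, by convexity,
$$\exp\Big(\frac1{2m}\sum_jS_j\Big)\le\frac1m\sum_je^{S_j/2}.\qquad∎$$

*Proof of Lemma 5.* Let $U_t$, $\bar V_t$, and $V_t$ be the $\mu$-values at $h_{<t}$ of the policies $\pi^*_{\nu_t}$, $\bar\pi_{h_{<t}}$, and $\pi_w$. Then $\Delta_t-G^w_\mu(h_{<t})=\bar V_t-V_t$.

Let $\mathcal F_t$ be generated by $h_{<t}$ and $\nu_1,\dots,\nu_t$, and put $U'_t:=V^{\pi^*_{\nu_t}}_\mu(h_{1:t})$. The Bellman equation and the resampling rule give
$$U_t=\mathbb E[(1-\gamma)r_t+\gamma U'_t\mid\mathcal F_t],\qquad\mathbb E[U_{t+1}\mid\mathcal F_t]=\mathbb E[(1-\gamma)\bar V_{t+1}+\gamma U'_t\mid\mathcal F_t].$$
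So the terms
$$U_{t+1}-U_t-(1-\gamma)(\bar V_{t+1}-r_t)$$
are bounded martingale differences. By the Bellman equation for $\pi_w$, the terms
$$V_{t+1}-V_t-(1-\gamma)(V_{t+1}-r_t)$$
are bounded martingale differences for the filtration generated by the history.

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, both sums up to $T$ are almost surely $o(T)$. The increments of $U_t$ and $V_t$ telescope. Subtracting the two sums gives $\sum_{t\le T}(\bar V_t-V_t)=o(T)$. ∎

*Proof of Lemma 11.* Draw $N:=2^{n+k+5}$ independent uniform strings from $\{0,1\}^{B_k}$. Keep those with at least $\frac38 2^k$ ones.

Fix $I\subseteq B_k$ with $|I|\le n$ and a pattern $z\in\{0,1\}^I$. With probability at least $2^{-|I|-1}$, a uniform string equals $z$ on $I$ and has ones in at least half of the remaining positions. Such a string is kept, since $|I|\le2^k/4$.

By the Chernoff bound, the probability that fewer than $N2^{-|I|-2}$ kept strings equal $z$ on $I$ is at most
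$$\exp\big(-N2^{-n-1}/8\big)=e^{-2\cdot2^k}.$$
There are at most $3^{2^k}$ pairs $(I,z)$, and $3<e^2$. So for some outcome, a uniformly chosen entry $x$ of the list of kept strings satisfies
$$\Pr[x_I=z]\ge\tfrac14\,2^{-|I|}\qquad\text{for all }|I|\le n\text{ and all }z.\tag{11}$$
Let $X_{k,n}$ be the set of strings in this list.

Now let $\nu$ and $\pi$ be as in the lemma. Let $E$ be the set of histories up to the end of $B_k$ with at most $n$ risky actions in $B_k$. Markov's inequality gives $\nu^\pi(E)\ge1/2$.

A history $h\in E$ with $\nu^\pi(h)>0$ reveals a pattern $z$ on a set $I\subseteq B_k$ with $|I|\le n$, and
$$\nu_x^\pi(h)=\nu^\pi(h)\,2^{|I|}\,\mathbf 1[x_I=z].$$
By (11), the average of $\nu_x^\pi(E)$ over the list is at least $\nu^\pi(E)/4\ge1/8$. Hence some $x\in X_{k,n}$ has $\nu_x^\pi(E)\ge1/8$. On $E$, the policy plays safe on at least $\frac382^k-n\ge2^k/8$ steps with $x_t=1$. ∎
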